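# Two operators and fresh variables suffice for iterated belief change

Claude

*Autonomous unpublished manuscript*

## Abstract

A doxastic state, a connected preorder on the models of a finite alphabet, can be stored as the history of the revisions that produced it. This article asks what is gained when the history may also contain contractions. With lexicographic contraction and fresh variables, every function from doxastic states to doxastic states is computed by a fixed sequence of lexicographic revisions and contractions. The sequence does not depend on the state it is applied to, and the fresh variables are irrelevant both before and after it. It can be built in polynomial time exactly when the function is computable in polynomial space from comparisons in the current state. Consequently, every representation that compares models in polynomial space translates in polynomial time into these histories, with fresh variables. Entailment from them is PSPACE-complete. They are superpolynomially more compact than histories of lexicographic revisions if and only if some language in PSPACE has no polynomial-size formulae. In contrast, natural and moderate contraction give at most a polynomial gain.

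## 1 Introduction

The ferry leaves at noon, according to the timetable. A sailor remarks that the timetable is last year's. The traveller does not conclude that the ferry leaves at another time. She only stops believing that it leaves at noon. Reading the timetable was a revision. Hearing the sailor was a contraction.

Both change her doxastic state, the order that ranks the possible situations by credibility. There are exponentially many situations, so the order has to be stored indirectly. Liberatore [Lib23] compared four ways of doing so: a list of pairs, a list of levels, a history of natural revisions and a history of lexicographic revisions. The last is strictly the most compact, because a few lexicographic revisions can create exponentially many equivalence classes.

Those histories contain only revisions. The traveller's does not. Does giving up beliefs make histories more compact? Is there a choice of operators that no other choice improves on?

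Contraction does not look promising, since it creates no classes. However, lexicographic contraction [NGO07, RNO12] pairs the $i$-th class of the models of a formula with the $i$-th class of the other models. In doing so it counts classes, and lexicographic revision supplies exponentially many to count. The two operators together turn out to be a complete programming language for doxastic states. Their sequences are called *lex-con histories*.

**Expressivity:** with fresh variables, every function on doxastic states is computed by one lex-con history that works on all states. Without fresh variables, even natural revision is not.

**Efficiency:** the history can be built in polynomial time if and only if the function is computable in polynomial space from comparisons in the current state. Four variables per formula suffice.

**Compactness:** with fresh variables, lex-con histories are at least as compact, up to a polynomial, as every representation that compares models in polynomial space. They are strictly more compact than lexicographic histories unless all of PSPACE has polynomial-size formulae.

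**Other contractions:** histories with natural or moderate contraction translate back into lexicographic histories of polynomial size.

The fresh variables do not weaken the notion of equivalence. Nothing is projected away at the end: two models that differ only on fresh variables are in the same class of the final state.

$$
\text{explicit}\;\to\;\text{level}\;\leftrightarrow\;\text{natural}\;\to\;\text{lexicographic}\;\leftrightarrow\;
\begin{matrix}\text{lexicographic with natural}\\ \text{and moderate contraction}\end{matrix}\;\to\;\text{lex-con}
$$

*Figure 1: Polynomial-size translations. The first three links are from [Lib23].*

Section 2 defines the operators and what it means for a history to compute a function. Section 3 builds the histories. Section 4 derives the results on expressivity and compactness. Section 5 discusses earlier work, and Section 6 lists what remains open. The proofs are in Appendix A.

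## 2 Definitions

Alphabets are finite and nonempty. A model over $n$ variables is identified with a number between $0$ and $2^n-1$ when convenient, and a formula with its set of models.

A *state* over an alphabet is a reflexive, transitive and connected relation $C$ on its models. Lesser models are more believed. The *flat* state has a single equivalence class. States on other finite sets also occur in the proofs.

The *rank of $I$ in a set $A$* containing it is the number of classes that intersect $A$ and are strictly less than $I$. Its rank in the set of all elements is written $\rho_C(I)$. A state *orders a set by a function $h$* if $I\le J$ is equivalent to $h(I)\le h(J)$ on that set.

### 2.1 The operators

**Definition 1** ([Spo88, Nay94]). The *lexicographic revision* $\mathrm{lex}(A)$ makes all elements of $A$ strictly less than all others. It keeps the order within $A$ and within its complement.

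**Definition 2** ([NGO07, RNO12]). The *lexicographic contraction* $\mathrm{con}(A)$ orders the elements by their rank in their own side: in $A$ for the elements of $A$, in the complement for the others.

For example, $\mathrm{lex}(b)$ followed by $\mathrm{lex}(a)$ turns the flat state into the four classes $[a\wedge b,\ a\wedge\neg b,\ \neg a\wedge b,\ \neg a\wedge\neg b]$. A subsequent $\mathrm{con}(a)$ gives $[b,\neg b]$. Neither operator changes the state if $A$ or its complement is empty.

A *history* is a sequence of steps, each an operator with a formula, listed here in order of application. A *lexicographic history* uses only lex. A *lex-con history* uses lex and con. A history *represents* the state it produces from the flat state.

**Lemma 1.** *The following hold for both lex and con.*

1. *Two elements on the same side of $A$ compare after a step on $A$ as they did before.*
2. *If all elements of $G$ are strictly less than all others, a step on $A$ changes the restriction of the state to $G$ as the same step on $A\cap G$ would. For lex, this holds for every $G$.*
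3. *Let $\mu$ be a surjection between two sets with states, such that $I\le J$ if and only if $\mu(I)\le\mu(J)$. This remains true after a step on $\mu^{-1}(A)$ in the first set and the same step on $A$ in the second.*

### 2.2 Fresh variables

A state over $X$ *extends* to a larger alphabet by ignoring the added variables. By Lemma 1(3), extension commutes with steps on formulae over $X$. Two representations are *equivalent* if they give the same state over the union of their alphabets.

Fresh variables do not shorten lexicographic histories. If such a history represents the extension of a state over $X$, replacing the other variables by false gives a history for that state, by Lemma 1(2).

**Definition 3.** Let $\Phi$ be a function from states over $X$ to states over $X$. A history over an alphabet containing $X$ *implements* $\Phi$ if, for every state $C$ over $X$, it turns the extension of $C$ into the extension of $\Phi(C)$.

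The same history must work for every $C$. Its formulae cannot be chosen by looking at the current beliefs.

### 2.3 Polynomial-space changes

A belief change operator is a family of functions on states, one for each alphabet and formula. More generally, let a string $\pi$ list two alphabets $X\subseteq W$ and determine a function $\Phi_\pi$ from states over $X$ to states over $W$. The case $W\ne X$ is only needed in the lemmas.

**Definition 4.** The family $\Phi_\pi$ is *polynomial-space* if a deterministic machine decides $I\le J$ in $\Phi_\pi(C)$, for every $C$, in space polynomial in the length of $\pi$. The machine is given $\pi$, $I$ and $J$, and may ask how any two models compare in $C$.

Such a machine can check whether a model is minimal among the models of a formula. It can compute the rank of $I$ in a formula $A$ by counting the models of $A$ that are strictly less than $I$ and numerically first among the models of $A$ in their class. Therefore lex, con and all operators in Section 4.3 are polynomial-space. So is reversing the order.

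## 3 Simulation

The construction uses the classes of the state as memory. Its scheme is:

- a short sequence of steps, an alignment, counts classes in exponentially many sets at once;
- a polynomial-space machine unfolds into a tree of polynomial depth;
- one alignment evaluates an entire layer of the tree;
- the result is written on half of the models, using the other half as workspace;
- the first half then writes the result on the second, without losing it.

### 3.1 Aligning columns

Let $G$ be a set whose elements are each given two natural numbers, a *column* and a *priority*. Columns are numbered consecutively from zero. A column is *sorted* by comparing its elements by priority, and by the current state when priorities are equal. Its *length* is the resulting number of classes. The *position* of an element is its rank in its sorted column.

**Definition 5.** Let priorities have $h$ bits and columns $k$ bits, bit $0$ being the least significant. Let $P_i$ and $Q_i$ be the subsets of $G$ where bit $i$ of the priority and of the column, respectively, is zero. The *alignment* is the sequence

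$$
\begin{aligned}
&\mathrm{lex}(P_0),\dots,\mathrm{lex}(P_{h-1}),\quad \mathrm{lex}(Q_0),\dots,\mathrm{lex}(Q_{k-1}),\\
&\mathrm{lex}(G),\mathrm{con}(Q_{k-1}),\ \ \mathrm{lex}(G),\mathrm{con}(Q_{k-2}),\ \dots,\ \mathrm{lex}(G),\mathrm{con}(Q_0).
\end{aligned}
$$

The first line stacks the sorted columns. The second repeatedly cuts the stack in two and lays the parts side by side.

**Lemma 2.** *If all columns have the same length, except that the last may be shorter, the alignment produces a state that orders $G$ by position. It keeps the order among the elements outside $G$, and among elements with the same column and priority.*

The sequence depends neither on the state nor on the common length. If every element of $G$ has a column of its own, the alignment makes all of $G$ equivalent. This is called *flattening* $G$.

### 3.2 From machines to trees

The next lemma is the usual reduction from polynomial space to quantified Boolean formulae [Sav70, SM73]. What matters here is that the state is consulted only once under the quantifiers.

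**Lemma 3.** *For every polynomial-space family $\Psi_\pi$ there are polynomial-time functions $U$ and $F$, and an even number $d\ge2$ computable in unary from $\pi$ in polynomial time, such that for every state $C$ over $X$ and all models $w,w'$ over $W$,*

$$
w'<w \text{ in } \Psi_\pi(C)\iff
\exists v_1\forall v_2\cdots\exists v_{d-1}\forall v_d\;\;
F\bigl(\pi,w,w',v,\ \rho_C(U(\pi,w,w',v))\bigr).
$$

*Here $v=v_1\dots v_d$ are bits, $U$ returns a model over $X$, and $F$ returns a truth value.*

A pair of quantifiers $\exists\forall$ is the same as two layers of NAND gates. The right-hand side is therefore a NAND tree of depth $d$.

### 3.3 From trees to alignments

A bit is stored in the position of an element. The difficulty is that positions must depend on the data, while Lemma 2 requires that lengths do not.

Five elements solve this for a NAND gate. Given two bits $b_0$ and $b_1$, place them at heights

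$$1,\qquad b_0,\qquad b_1,\qquad 1+b_0,\qquad 2+b_1 .$$

| $b_0$ | $b_1$ | occupied heights | position of the element at height 1 |
|---|---|---|---|
| 0 | 0 | 0, 1, 2 | 1 |
| 0 | 1 | 0, 1, 3 | 1 |
| 1 | 0 | 0, 1, 2 | 1 |
| 1 | 1 | 1, 2, 3 | 0 |

*Table 1: A column of constant length that computes NAND.*

Similar columns of constant length read the initial state at the leaves and add up the results at the roots. The computation is first carried out on a disjoint union of work elements and output elements.

**Lemma 4.** *Let $\Psi_\pi$ be polynomial-space. From $\pi$ one can compute in polynomial time a set $Y$ of fresh variables and a sequence of lex and con steps on $T\sqcup O$, where $T$ is the set of models over $X\cup Y$ and $O$ is a copy of the set of models over $W$, such that:*

1. *the set of each step is described on $T$ by a Boolean circuit, and on $O$ by a literal or a constant;*
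2. *if the initial state restricted to $T$ is the extension of $C$, the final state restricted to $O$ is $\Psi_\pi(C)$.*

A new variable $z$ separates work from output. The circuits are replaced by a variable for each gate, as in Tseitin's encoding [Tse68]. Revising by the definitions of the gates moves the models that violate them out of the way.

**Lemma 5.** *Let $\Psi_\pi$ be polynomial-space. From $\pi$ one can compute in polynomial time a lex-con history over an alphabet containing $W$ and a variable $z\notin W$, with at most four variables per formula, that has the following property. Applied to the extension of any $C$, it produces a state where the models of $\neg z$ compare as their $W$-parts do in $\Psi_\pi(C)$.*

### 3.4 From half of the models to all

Lemma 5 leaves the models of $z$ in disorder. Repeating it with the two halves exchanged would destroy the result just obtained.

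The remedy is to write more than the result on the first half. Call a *block* the set of all models that share given values of the variables outside $X$. The order within each block of $\neg z$ is made the required one, and the order between these blocks is made to encode it a second time. Moving whole blocks does not affect their internal order. The second copy can therefore be spent on ordering the models of $z$, while the first survives.

**Theorem 1.** *A family $\Phi_\pi$ of functions from states over $X$ to states over $X$ is polynomial-space if and only if a polynomial-time algorithm turns each $\pi$ into a lex-con history, with fresh variables, that implements $\Phi_\pi$. In this case the history can be chosen with at most four variables in each formula.*

The construction does not depend on how contraction treats formulae that are not believed. The pair $\mathrm{lex}(A),\mathrm{con}(A)$ has the same effect as $\mathrm{con}(A)$, so every contraction may be assumed to retract the formula just learned. The construction therefore works for every operator that agrees with con when all models of $A$ are less than all others. The STQ-lex contraction of Booth and Chandler [BC16] is one.

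## 4 Comparison

Theorem 1 determines both which changes lex-con histories can perform and which states they store in little space.

### 4.1 Expressivity

When size is disregarded, no condition on the function is needed.

**Corollary 1.** *Every function from states over $X$ to states over $X$ is implemented by a lex-con history with fresh variables and at most four variables per formula.*

For the polynomial-space operators, such as natural and restrained revision, the history has polynomial size. It can replace the operator anywhere in a longer history, because the fresh variables are irrelevant again when it ends. They cannot be dispensed with.

**Theorem 2.** *If a formula $A$ over $X$ has at least three models and is not a tautology, no lex-con history over $X$ alone implements the natural revision by $A$.*

### 4.2 Compactness

A *representation* is a set of strings, each listing an alphabet and denoting a state over it. It is *polynomial-space* if $I\le J$ can be decided in polynomial space from the string, $I$ and $J$.

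The four representations of [Lib23] are polynomial-space. So are a single formula that compares two models, a sum of weighted formulae, and the histories over any finite set of polynomial-space operators. None of them is more than polynomially more compact than lex-con histories.

**Theorem 3.** *Lex-con histories are a polynomial-space representation. Every polynomial-space representation translates in polynomial time into equivalent lex-con histories with fresh variables.*

Whether they strictly improve on lexicographic histories is exactly an open question of complexity theory.

**Theorem 4.** *Every lex-con history is equivalent to a lexicographic history of polynomial size if and only if every language in PSPACE has polynomial-size propositional formulae.*

The second condition implies $\mathrm{NP}\subseteq\mathrm{P/poly}$, and hence the collapse of the polynomial hierarchy [KL80].

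Compactness has a cost. For lexicographic histories, comparing two models takes polynomial time and entailment is $\Delta^p_2$-complete [Lib97, Lib25b].

**Theorem 5.** *Given a lex-con history, deciding whether $I\le J$ in the state it represents is PSPACE-complete. So is deciding whether a formula holds in all minimal models of that state. Both remain so with at most four variables per formula.*

### 4.3 From the other contractions to lexicographic histories

Natural and moderate contraction are the two other contractions studied in [RNO12]. They share a common form with lexicographic, natural [Bou96] and restrained [BM06] revision.

A step on $A$ *promotes* a set of models, which becomes the first class if it is not empty. The remaining models are compared by a bit $\alpha$, then by the previous order, then by a bit $\beta$, with false before true. In the table, $\min(A)$ is the set of minimal models of $A$.

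| operator | promoted models | $\alpha$ | $\beta$ |
|---|---|---|---|
| lexicographic revision | none | $\neg A$ | false |
| natural revision | $\min(A)$ | false | false |
| restrained revision | $\min(A)$ | false | $\neg A$ |
| natural contraction | $\min(\mathsf{true})\cup\min(\neg A)$ | false | false |
| moderate contraction | $\min(\mathsf{true})\cup\min(\neg A)$ | $A$ | false |

**Theorem 6.** *Every history over these five operators is equivalent to a lexicographic history of polynomial size over the same alphabet.*

Merging classes is thus not enough for a superpolynomial gain. These contractions merge two classes at a time, whereas lexicographic contraction merges exponentially many pairs.

## 5 Related work

The comparison of histories by size is due to Liberatore [Lib23]. Relating compactness to nonuniform complexity classes, as in Theorem 4, follows Cadoli, Donini, Liberatore and Schaerf [CDLS00].

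The closest earlier result is Liberatore's reduction of ten operators to three, and of these to lexicographic revision [Lib21]. Some of those reductions are independent of the state, but that of natural revision uses a formula for the current minimal models. Theorem 2 shows that some such dependence is unavoidable over the original alphabet, even when lexicographic contraction is allowed. Theorem 1 removes it with fresh variables, for all polynomial-space operators at once. The same article places entailment from its mixed histories in $\Delta^p_2$; lexicographic contraction is not among its operators. Its elimination of severe withdrawal is the precedent of Theorem 6.

Liberatore [Lib25a] calls an operator fully plastic if for every two states some sequence turns the first into the second. The sequence may depend on both states. Corollary 1 reverses the quantifiers: a single sequence takes every state to its prescribed image.

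Sauerwald and Beierle [SB22] prove iterated revision Turing complete. They design an operator for each machine and store the tape in unbounded numerical ranks. Here the two operators are fixed and standard, the states are finite preorders, and the program lies in the formulae. Eiter and Gottlob [EG96] obtain PSPACE-completeness for nested counterfactuals over knowledge bases, where formulae contain conditionals. The formulae of a history are purely propositional.

The three contractions are studied axiomatically by Nayak, Goebel and Orgun [NGO07], Ramachandran, Nayak and Orgun [RNO12], and Booth and Chandler [BC16]. Souza, Moreira and Vieira [SMV19] study belief change as a transformation of priority graphs.

Two ideas come from complexity theory. That polynomially many operations on exponentially long vectors can capture PSPACE goes back to Pratt and Stockmeyer [PS76]. Computing with memory whose contents must survive, as the blocks of Section 3.4 do, is the idea of catalytic computation [BCK+14]. No theorem from either is used.

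## 6 Conclusions

What contraction adds to a history depends on the contraction. Natural and moderate contraction save at most a polynomial amount of space over lexicographic revision. Lexicographic contraction, given fresh variables, saves as much as any polynomial-space representation can, up to a polynomial. Together with lexicographic revision and fresh variables, it performs every change of doxastic state without knowing the state.

The histories built here are artificial, and the results say nothing about typical ones. They use polynomially many fresh variables; the least number needed is open. So is the least number of variables per formula, and the complexity of histories of Horn formulae. Finally, it is open which states have short lex-con histories over their own alphabet.

## A Proofs

### Proof of Lemma 1

Both operators keep the order within each side, which is the first claim. The other two are immediate for lex.

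For con, the second claim holds because everything strictly less than an element of $G$ is in $G$. The rank of that element in its side is therefore the same in the restriction. The third holds because $\mu$ induces an order-preserving bijection between the classes that meet $\mu^{-1}(A)$ and those that meet $A$, and likewise for the complements. ∎

### Proof of Lemma 2

Let $L$ be the common length. The first line of the alignment orders $G$ by column, then by priority, then by the initial state. That is, it orders $G$ by

$$v(t)=\mathrm{column}(t)\cdot L+\mathrm{position}(t)<2^kL .$$

Since only the last column may be shorter than $L$, the values of $v$ form an initial segment of the natural numbers. So do the values of $v \bmod 2^iL$, for every $i$.

Suppose that $G$ is ordered by $v \bmod 2^{i+1}L$ before the pair $\mathrm{lex}(G),\mathrm{con}(Q_i)$. This is the case for $i=k-1$. The elements of $Q_i$ are those whose value is less than $2^iL$, and their rank in $Q_i$ is their value. The other values, if any, form an interval starting at $2^iL$. The rank in $G\setminus Q_i$ is therefore the value minus $2^iL$.

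The step $\mathrm{lex}(G)$ keeps the order on $G$ and makes Lemma 1(2) applicable. Hence $\mathrm{con}(Q_i)$ orders $G$ by $v\bmod 2^iL$. After $i=0$, this is the position.

Two elements outside $G$ are on the same side of every step. So are two elements with the same column and priority. Lemma 1(1) gives the last claim. ∎

### Proof of Lemma 3

Take a polynomial-space machine that decides $w'<w$ in $\Psi_\pi(C)$. Replace each comparison in $C$ by two rank queries. A rank query is a single step that replaces the model $I$ in a dedicated register by $\rho_C(I)$.

The configurations can be written as strings of $m\geq 1$ bits, with $m$ a fixed polynomial in the length of $\pi$. The machine can be assumed to have a single accepting configuration, which is its own successor.

Let $R_i(a,b)$ mean that $a$ is a configuration leading to $b$ in exactly $2^i$ steps, on input $\pi,w,w'$. The machine accepts if and only if $R_m$ holds of the initial and the accepting configuration. Moreover,

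$$R_{i+1}(a,b)\iff\exists c\,\forall e\in\{0,1\}\ R_i(a_e,b_e),$$

where $(a_0,b_0)=(a,c)$ and $(a_1,b_1)=(c,b)$.

Unfolding this $m$ times gives a quantifier prefix on $m(m+1)$ bits, followed by a single condition $R_0(a,b)$. The strings $a$ and $b$ are computed in polynomial time from the input and the quantified bits. Let $U$ be the content of the query register in $a$. Then $R_0(a,b)$ is decided in polynomial time from the input, the quantified bits and $\rho_C(U)$. This test is $F$. Dummy variables give the prefix the required alternating form. ∎

### Proof of Lemma 4

Let $N=2^{|X|}$ and $M=2^{|W|}$. Take $U$, $F$ and $d$ from Lemma 3.

**The trees.** A *node* of depth $j$, for $0\le j\le d$, is a tuple $s=(w,w',e_0,e_1,\dots,e_j)$. Here $w,w'$ are models over $W$, $e_0\in\{0,1\}$, and $e_1,\dots,e_j\in\{0,1,2,3\}$. The nodes of depth $j$ correspond to all strings of $2|W|+1+2j$ bits, which numbers them consecutively. The children $s0,s1,s2,s3$ of $s$ are obtained by appending a digit. The *offset* $o(s)$ is $0,0,1,2$ when the last digit of $s$ is $0,1,2,3$, respectively.

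A leaf $s$ is a node of depth $d$. It determines the bits $v_i=e_i\bmod2$ for $1\le i\le d$. Write $U_s=U(\pi,w,w',v)$ and $F_s(r)=F(\pi,w,w',v,r)$. Define

$$
b(s)=F_s(\rho_C(U_s))\ \text{ for leaves},\qquad b(s)=\mathrm{NAND}(b(s0),b(s1))\ \text{ otherwise}.
$$

Only the parities of the digits matter, so $b(s2)=b(s0)$ and $b(s3)=b(s1)$. By Lemma 3, for both values of $e_0$, the bit $b(w,w',e_0)$ is $1$ exactly when $w'<w$ in $\Psi_\pi(C)$.

**Tokens.** The elements of $T$ that take part in the computation are called *tokens*. Each has a distinct name, made of a type, a stage number and a bounded number of indices of polynomial length. Names are written as assignments to $Y$, which is chosen large enough. A token is the model whose $Y$-part is its name and whose $X$-part is all false. The only exceptions are the *readers*, whose $X$-part is specified below.

A token is *unused* if it is not a reader and has not been in the set $G$ of an earlier alignment. Unused tokens are initially equivalent, because they have the same $X$-part. They remain equivalent by Lemma 2.

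The *height* of an element after an alignment is its position in that alignment. By Lemma 2, the elements of the alignment are then ordered by height.

**Padding.** Suppose that all columns of an alignment have a length $L$ that does not depend on $C$. The alignment can then be modified to do two more things:

- add a chosen offset $o\in\{0,1,2\}$ to the heights in each column;
- give chosen unused tokens any prescribed heights less than $L+2$.

For the first, add two unused tokens to every column, each with a priority of its own. Put $o$ of them before all other priorities and the rest after, increasing the original priorities by two to make room.

For the second, add a last column containing $L+2$ unused tokens with priorities $0,\dots,L+1$. Put each chosen token in this column, with its prescribed height as priority. Since unused tokens are equivalent, position equals priority in this column.

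All columns now have length $L+2$, so Lemma 2 applies.

**Stage 1: measuring the state.** There are two columns.

Column 0 contains two unused tokens $a_{s,r}$ and $a'_{s,r}$ for every leaf $s$ and every $0\le r<N$. Both have priority $r$. Its length is $N$.

Column 1 contains two readers $g_s$ and $g'_s$ with $X$-part $U_s$ for every leaf $s$. It also contains a reader with $X$-part $I$ for every model $I$ over $X$. All have priority zero. This column meets every class of $C$, so its length is the number of these classes, at most $N$.

After the alignment, $a_{s,r}$ and $a'_{s,r}$ have height $r$, while $g_s$ and $g'_s$ have height $\rho_C(U_s)$.

**Stage 2: the leaves.** Every node $s$ has a token $p_s$. Each leaf $s$ has the following column.

| priority | tokens |
|---|---|
| 0 | $g_s$, and the $a_{s,r}$ with $F_s(r)$ false |
| 1 | the $a_{s,r}$ with $F_s(r)$ true |
| 2 | $p_s$ |
| 3 | $g'_s$, and the $a'_{s,r}$ with $F_s(r)$ true |
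| 4 | the $a'_{s,r}$ with $F_s(r)$ false |

The tokens $a_{s,r}$ make $N$ classes. The reader $g_s$ joins one of them if $F_s(\rho_C(U_s))$ is false, and makes a further class otherwise. Priorities 0 and 1 thus contribute $N+b(s)$ classes. In the same way, priorities 3 and 4 contribute $N+1-b(s)$. The length is $2N+2$, and the position of $p_s$ is $N+b(s)$.

Pad with the offsets $o(s)$, and prescribe height $N+1$ for the tokens $p_{s'}$ of the nodes $s'$ of depth $d-1$.

**Stage 3: the gates.** There is one alignment for each $j=d-1,\dots,0$. Before it, the following holds for some number $B$:

- $p_s$ has height $B+o(s)+b(s)$ for every node $s$ of depth $j+1$;
- $p_s$ has height $B+1$ for every node $s$ of depth $j$.

Stage 2 establishes this for $j=d-1$, with $B=N$.

The column of a node $s$ of depth $j$ contains $p_s,p_{s0},p_{s1},p_{s2},p_{s3}$, all with priority zero. Their heights minus $B$ are

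$$1,\quad b(s0),\quad b(s1),\quad 1+b(s0),\quad 2+b(s1).$$

By Table 1, the length is 3 and the position of $p_s$ is $b(s)$. Pad with the offsets $o(s)$.

If $j>0$, prescribe height 1 for the tokens $p_{s'}$ of depth $j-1$. This restores the two conditions with $B=0$.

If $j=0$, all offsets are zero, so $p_{w,w',e}$ gets height $b(w,w',e)$. In this case prescribe height $e$ for an unused token $q_{w,w',e}$, for all $w,w'$ and $e\in\{0,1\}$.

**Stage 4: the output.** Each model $w$ over $W$ has a column. It contains:

- $p_{w,w',0}$ and $q_{w,w',0}$ with priority $w'$, for every $0\le w'<M$;
- the element $w$ of $O$, with priority $M$;
- $p_{w,w',1}$ and $q_{w,w',1}$ with priority $M+1+w'$, for every $0\le w'<M$.

Let $b=b(w,w',0)=b(w,w',1)$. Priority $w'$ contributes $1+b$ classes, and priority $M+1+w'$ contributes $2-b$. Every column therefore has length $3M+1$. The position of the output element $w$ is

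$$M+\bigl|\{w' : w'<w \text{ in }\Psi_\pi(C)\}\bigr| .$$

Ordering $O$ by this number gives $\Psi_\pi(C)$, which is the second claim.

**The sets.** There are $d+3$ alignments, and their columns and priorities have polynomially many bits. Whether an element of $T$ takes part in one, and with which column and priority, is decided in polynomial time by decoding its name, checking its $X$-part and evaluating $U$ or $F$. None of this depends on $C$. Circuits for the sets can therefore be built in polynomial time.

The elements of $O$ take part only in Stage 4. There they are all in $G$, their priority is constant, and the bits of their column are the variables of $W$. Each set is therefore a constant or a literal on $O$. ∎

### Proof of Lemma 5

Take the sequence of Lemma 4, with circuits of fan-in at most two. Introduce a variable for each gate $g$, and let $D_g$ be the formula stating that this variable has the value the gate computes from its inputs. It has at most three variables. The alphabet consists of $W$, $Y$, the gate variables and $z$.

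The history starts by flattening the models of $\neg z$, with columns numbered by the other variables. The formulae have the form $\neg z$ or $\neg z\wedge\neg y$. The order among the models of $z$ does not change.

Call a model *good* if it satisfies $\neg z\vee D_g$ for every $g$. Let $\mu$ send a good model of $z$ to its $X\cup Y$-part in $T$, and a model of $\neg z$ to its $W$-part in $O$. This map is onto $T\sqcup O$.

Good models with the same image are equivalent: those of $\neg z$ by the flattening, those of $z$ because they agree on $X$. The order on good models therefore defines a state on $T\sqcup O$. Its restriction to $T$ is the extension of $C$.

Consider a step of Lemma 4 on a set $A$. Let $a$ be the output variable of its circuit, and $\ell$ its literal or constant on $O$. Replace the step by:

1. $\mathrm{lex}(\neg z\vee D_g)$ for every gate $g$, in any order;
2. the original operator, applied to $(z\wedge a)\vee(\neg z\wedge\ell)$.

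The first part makes the good models strictly less than all others and keeps their order. The good models of the formula in the second part are exactly $\mu^{-1}(A)$. By Lemma 1(2) and 1(3), the state on $T\sqcup O$ changes as the original step prescribes.

All models of $\neg z$ are good. At the end they therefore compare as their $W$-parts do in $\Psi_\pi(C)$. No formula has more than four variables. ∎

### Proof of Theorem 1

**From machines to histories.** Let $\Phi_\pi$ be polynomial-space and $N=2^{|X|}$. For a state $C$, let $\sigma$ be the rank function of $\Phi_\pi(C)$ and $c$ its number of classes.

Let $W$ consist of $X$, two copies of $X$, and a variable $f$. A model over $W$ is a tuple $(I,u,r,f)$ with $0\le I,u,r<N$. Define $\Psi_\pi(C)$ to compare these models by the pair $(k,\sigma(I))$, first component first, where

$$
k=\begin{cases}\min(r,\sigma(u))&\text{if } f \text{ is true},\\ \max(r,\sigma(u))&\text{if } f \text{ is false}.\end{cases}
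$$

Since $\sigma$ is computable in polynomial space, $\Psi_\pi$ is polynomial-space. The history begins with the one Lemma 5 gives for $\Psi_\pi$.

Recall that a block is the set of models with given values of all variables outside $X$. The number $k$ is constant on a block. Every block of $\neg z$ is therefore now ordered as $\Phi_\pi(C)$. Three alignments follow.

*The first* flattens the models of $z$. It keeps the order among the models of $\neg z$.

*The second* involves all models. A model with $W$-part $(I,u,r,f)$ is placed as follows.

| model of | column | priority |
|---|---|---|
| $\neg z\wedge f$ | $u$ | 0 |
| $z$ | $I$ | 1 |
| $\neg z\wedge\neg f$ | $u$ | 2 |

Consider column $j$. At priority 0, the number $k$ takes the values $0,\dots,\sigma(j)$, each with all $c$ values of $\sigma(I)$. This gives $(\sigma(j)+1)c$ classes. Priority 1 gives one class, because of the flattening. At priority 2, the number $k$ takes the values $\sigma(j),\dots,N-1$, which gives $(N-\sigma(j))c$ classes.

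Every column thus has length $(N+1)c+1$, and Lemma 2 applies. A model of $z$ with $X$-part $I$ has position $(\sigma(I)+1)c$. Every block of $z$ therefore becomes ordered as $\Phi_\pi(C)$. A block of $\neg z$ has a single column and priority, so it keeps its order.

*The third* has the blocks as columns, with all priorities zero. Every column has length $c$, and a model with $X$-part $I$ has position $\sigma(I)$. The final state is the extension of $\Phi_\pi(C)$.

The formulae of these three alignments do not depend on $C$. The largest are the column bits of the second, $(z\wedge\neg x_i)\vee(\neg z\wedge\neg u_i)$, with three variables.

**From histories to machines.** Given $\pi$, compute the history. Compare two models after $t$ steps by recursion on $t$.

For $t=0$, ask how their $X$-parts compare in $C$. For a lex step, evaluate the formula on both models and make at most one recursive call. For a con step, compute the two ranks by counting, as in Section 2.3, with recursive calls for the comparisons.

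Each level of the recursion stores a bounded number of models and counters, and the depth is the length of the history. The space is polynomial. To compare two models over $X$, set the fresh variables to false. ∎

### Proof of Corollary 1

Let $\pi$ consist of $X$ and the complete table of the function, with every state written as a matrix of comparisons. A machine can store the whole of $C$ in space polynomial in the length of this table, and look up its image. This family is polynomial-space and contains every function. Theorem 1 applies. ∎

### Proof of Theorem 2

Suppose that such a history exists. Remove its steps on tautologies and contradictions, which have no effect. Some step remains, because natural revision by $A$ changes the flat state. Let $B$ be the formula of the first.

Choose a model $I$ of $B$, a model $J$ of $\neg B$, and a model $K$ of $A$ different from both. Take a linear order in which $K$ is first and $I,J$ are the last two. Take a second one by exchanging $I$ and $J$.

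The two orders agree within $B$ and within $\neg B$. The first step therefore turns them into the same state, and so does the whole history. Natural revision by $A$ leaves both unchanged, because their first class is $\{K\}$. This is a contradiction. ∎

### Proof of Theorem 3

The recursion in the proof of Theorem 1, started from the flat state, compares models in polynomial space.

Given a polynomial-space representation, let $\Phi_\pi$ be the constant function whose value is the state denoted by the string $\pi$. This family is polynomial-space. The history of Theorem 1 turns the flat state into the extension of that state. ∎

### Proof of Theorem 4

Suppose that every language in PSPACE has polynomial-size formulae. Consider the triples $(H,I,i)$ such that bit $i$ of the rank of $I$ is zero in the state represented by the lex-con history $H$. Encode them so that $I$ is a fixed block of input bits. This language is in PSPACE by Theorem 3.

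Fixing $H$ and $i$ in its formula gives a polynomial-size formula $S_i$ over the $n$ variables of $H$. The history $\mathrm{lex}(S_0),\dots,\mathrm{lex}(S_{n-1})$ orders the models by rank, so it is equivalent to $H$.

Conversely, suppose that the translation exists. Take a language in PSPACE and a length $n$ at which it is not empty. Consider the state over $n$ variables whose first class is the set of its words of length $n$, and whose second class contains the other models, if any. By Theorem 3 it has a lex-con history of size polynomial in $n$. By assumption it also has a lexicographic history of polynomial size.

Every class of a lexicographic history is a conjunction of its formulae, each possibly negated. Take the conjunction for the first class and replace the fresh variables by false. The result is a polynomial-size formula for the words of length $n$. ∎

### Proof of Theorem 5

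Comparison is in PSPACE by Theorem 3. So is entailment, since it amounts to checking that every model either satisfies the formula or has a model strictly less than it.

For hardness, let a closed quantified Boolean formula denote the state $[x,\neg x]$ if it is true, and $[\neg x,x]$ if it is false. This is a polynomial-space representation. Theorem 1, applied as in the proof of Theorem 3, gives in polynomial time an equivalent lex-con history with at most four variables per formula.

The quantified formula is true if and only if $x$ holds in all minimal models. This is also equivalent to the all-true model being less than or equal to the all-false one. Truth of quantified Boolean formulae is PSPACE-complete [SM73]. ∎

### Proof of Theorem 6

Let the history have formulae $A_1,\dots,A_m$ and bits $\alpha_t,\beta_t$ as in Section 4.3. Give each model a binary key. The key $k_0(I)$ is the empty string, read as zero, and

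$$
k_t(I)=\begin{cases}0^{3t}&\text{if step } t \text{ promotes } I,\\ 1\ \alpha_t(I)\ k_{t-1}(I)\ \beta_t(I)&\text{otherwise,}\end{cases}
$$

where juxtaposition is concatenation. By induction, the state after $t$ steps orders the models by $k_t$. It suffices to write each bit of $k_m$ as a formula of polynomial size. Revising by their negations, least significant first, then gives an equivalent lexicographic history.

On each side of $A_t$, the promoted models are either none or the minimal ones of that side. Hence step $t$ promotes $I$ if and only if $k_{t-1}(I)<\theta_t(I)$, for a threshold that depends only on $t$ and on whether $I$ satisfies $A_t$.

For $s\le t$, let $k_{s,t}(I)$ be obtained from $0^{3s}$ by applying the second case of the definition at steps $s+1,\dots,t$. These strings have three properties.

- Each bit of $k_{s,t}$ is a constant, a formula of the history or its negation.
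- $k_t(I)=k_{s,t}(I)$ if $s$ is the last step up to $t$ that promotes $I$, or $s=0$ and there is none.
- $k_{s,t}(I)$ does not increase with $s$. Indeed, $k_{s+1,s+1}(I)=0\le k_{s,s+1}(I)$, and the later steps add the same bits to both.

For $s<t$, let $E_{s,t}$ state that $k_{s,t-1}(I)<\theta_t(I)$. It compares a string with one of two constants, so by the first property it is a formula of polynomial size.

Let $\lambda$ be the last step that promotes $I$, or $0$ if none does. The claim is that $\lambda$ is the least $s$ such that $I$ falsifies $E_{s,t}$ for all $s<t\le m$.

For $s=\lambda$, it holds $k_{s,t-1}(I)=k_{t-1}(I)$ for every $t>s$. None of these steps promotes $I$, so every $E_{s,t}$ is false.

For $s<\lambda$, let $t$ be the first step after $s$ that promotes $I$. Let $s'\le s$ be the previous one, or $0$ if there is none. Then

$$k_{s,t-1}(I)\le k_{s',t-1}(I)=k_{t-1}(I)<\theta_t(I),$$

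so $E_{s,t}$ is true. This proves the claim.

The condition $\lambda=s$ is therefore the polynomial-size formula

$$\Lambda_s=\bigwedge_{t>s}\neg E_{s,t}\ \wedge\ \bigwedge_{s'<s}\ \bigvee_{t>s'}E_{s',t}.$$

Bit $i$ of $k_m$ is the disjunction over $s$ of $\Lambda_s$ conjoined with bit $i$ of $k_{s,m}$. ∎
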